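# Larger Errors, Larger Cuts: Additive Approximation of Coloring and Vertex Cover in CONGEST

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abboud, Censor-Hillel, Khoury and Paz proved that computing the chromatic number or a minimum vertex cover takes nearly $n^2$ rounds in the CONGEST model. This paper determines, up to polylogarithmic factors, how these bounds decay under an additive error $d$. The two problems behave differently. The chromatic number takes $\tilde\Theta(n^2/d^2)$ rounds for $1\le d\le\sqrt n$. Vertex cover takes $\tilde\Theta(n^2/d)$ rounds for $1\le d\le n^{1-\delta}$ and any fixed $\delta>0$.

More generally, distinguishing $\chi\le c$ from $\chi>c+d$ takes $\tilde\Theta(n^2/(cd))$ rounds when $c$ exceeds a suitable constant, $1\le d\le(1/2-\varepsilon)c$ and $cd\le n/4$. The lower bounds hold for randomized algorithms on unweighted graphs of constant diameter. The upper bounds use unbounded local computation, and the one for vertex cover is due to Censor-Hillel.

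In the streaming model these errors give no saving: the number of passes times the memory must still be $\Omega(n^2)$.

## 1 Introduction

This paper asks how much time a network with limited bandwidth can save by accepting a slightly suboptimal solution. The setting is the CONGEST model [22], in which each edge of an $n$-node network carries $O(\log n)$ bits per round. Collecting the graph at one node solves any problem in $O(n^2)$ rounds. Abboud, Censor-Hillel, Khoury and Paz [1], extending [8], showed that exact coloring and exact vertex cover cannot be solved much faster.

Their proofs divide a graph between two players, Alice and Bob. The resulting bound is the communication the players need, divided by the bandwidth of the cut between them. The bit-gadget of [1] places $\Theta(n^2)$ input bits behind a cut of $O(\log n)$ edges.

In those graphs the two possible answers are only guaranteed to differ by one. Taking $d$ copies is the natural way to widen the gap to $d$, but it leaves room for only $(n/d)^2$ input bits. The exact trade-offs between accuracy and time are left open in [1].

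Some loss is unavoidable, because a large gap requires a large cut. For vertex cover the cut needs about $d$ edges. For coloring with $c$ colors it needs about $cd$ edges (Lemma 7). We show that, in a wide range of parameters, this is essentially the only loss. Our graphs retain $\Omega(n^2)$ bits of hardness, and their cuts are within a logarithmic factor of these minima.

The players' inputs describe many systems of linear equations. Either one system is solvable, or all are far from solvable. The graph lets a coloring or an independent set select one system and read its right-hand sides from the input edges. This lookup is designed so that $d$ extra colors, or $d$ extra cover nodes, leave many equations enforced.

### 1.1 Contributions

Throughout, $n$ is sufficiently large, hidden constants may depend on $\varepsilon$ and $\delta$, and a tilde hides factors polylogarithmic in $n$. Lower bounds apply to algorithms that succeed with probability $2/3$.

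#### 1.1.1 Graph Coloring

**Theorem 1.** *For every $\varepsilon>0$ there is a constant $c_0$ such that the following holds. Let $c_0\le c\le n/4$ and $1\le d\le\min\{(1/2-\varepsilon)c,\ n/\log^3n\}$. Distinguishing $\chi\le c$ from $\chi>c+d$, or coloring $c$-colorable graphs with $c+d$ colors, requires*
$$\Omega\!\left(\frac{n^2}{(cd+d^2\log n)\log n}\right)$$
*rounds, even in networks of constant diameter.*

For $d=1$ this recovers the bound of [1] for $c$-colorability in the stated range of $c$. For distinguishing $\chi\le3c$ from $\chi\ge4c$, with $c_0\le c\le n/\log^3n$, it gives $\Omega(n^2/(c^2\log^2n))$. The bound stated for that problem in [1, 8] is $\Omega(n^2/(c^3\log^2n))$.

The argument for the earlier bound, in Section 5.2 of the arXiv version of [1], also fails for $c\ge2$. It takes $c$ copies of a graph, joins Alice's halves to each other, and joins Bob's halves to each other. Cut edges lie only within copies, and each half is 3-colorable when its player's input is nonzero. Give Alice's $i$-th half the $i$-th triple of colors, and give Bob's $i$-th half the cyclically next triple. This uses $3c$ colors even on disjoint inputs. The case $c=1$ is unaffected.

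Theorem 1 is optimal up to polylogarithmic factors whenever $cd\le n$.

**Theorem 2.** *For all $c,d\ge1$ there is a randomized algorithm that takes $O(n^2\log n/(cd))+\tilde O(n)$ rounds and, with high probability, either colors the network with $c+d$ colors or correctly reports that $\chi>c$.*

**Corollary 3.** *For $1\le d\le\sqrt n$, the randomized round complexity of estimating $\chi$ with additive error $d$ is $\tilde\Theta(n^2/d^2)$.*

#### 1.1.2 Vertex Cover

It is noted in [1], with credit to Wajc, that the vertex cover bound survives any constant additive error. For general $d$, taking copies gives $\tilde\Omega(n^2/d^2)$. Censor-Hillel [7] recently gave a deterministic $(1+\varepsilon)$-approximation in $O(n\log n/\varepsilon)$ rounds. With $\varepsilon=d/n$, it achieves additive error $d$ in $O(n^2\log n/d)$ rounds. We show that this dependence on $d$ is the correct one.

**Theorem 4.** *Fix $0<\delta<1$ and let $0\le d\le n^{1-\delta}$. Computing a minimum vertex cover or a maximum independent set, or estimating its size, with additive error $d$ requires $\Omega\big(n^2/((d+\log n)\log n)\big)$ rounds, even in networks of diameter at most 3.*

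In particular, the algorithm of [7] is within a factor $O(\log^2n)$ of optimal for $(\log n)/n\le\varepsilon\le n^{-\delta}$.

#### 1.1.3 Streaming Algorithms

**Theorem 5.** *For the parameters of Theorem 1, any streaming algorithm that distinguishes $\chi\le c$ from $\chi>c+d$ with $R$ passes and $M$ bits of memory has $RM=\Omega(n^2)$. For the parameters of Theorem 4, the same holds for estimating the minimum vertex cover size with additive error $d$.*

Storing the adjacency matrix matches this bound. For $\chi\le3c$ versus $\chi\ge4c$, the bound in [1] is $\Omega(n^2/c^2)$. Theorem 5 removes the dependence on $c$ up to $c=n/\log^3n$.

**Roadmap.** Section 2 fixes definitions, and Section 3 analyzes the communication problem behind both lower bounds. Sections 4 and 5 give the lower and upper bounds for coloring. Section 6 treats vertex cover, and Section 7 treats streaming.

### 1.2 Additional Related Work

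**Distributed approximation.** Bachrach et al. [5] and Efron, Grossman and Khoury [13] prove near-quadratic bounds for certain constant-factor approximations of maximum independent set. They strengthen the bit-gadget with error-correcting codes, an idea reused in Section 6. Their instances have polylogarithmic optimum, and hence polylogarithmic additive gaps. Approximate coloring with unbounded messages is studied in [11].

**Streaming.** Assadi, Sundaresan and Yazdanyar [4] prove a one-pass bound of $\Omega(n^2/q^5)$ for the much wider coloring gap of $q$ versus $q^2/4$. Chitnis et al. [9] obtain $\Omega(1/\varepsilon^2)$ for one-pass $(1+\varepsilon)$-approximate vertex cover. Ruzsa–Szemerédi graphs, which appear in Section 6, underlie the one-way lower bounds for matching [17] and vertex cover [12].

**Techniques.** Bogdanov, Obata and Trevisan [6] used sparse linear systems whose small subsystems are independent to prove query lower bounds for coloring and vertex cover. We hide the right-hand sides in inner products [10] and use the corruption method [23], in the spirit of [18].

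## 2 Preliminaries

### 2.1 Computational Models

In CONGEST the input graph is the network and is connected. Nodes have distinct identifiers in $[n]$, know $n$ and the problem parameters, and have unbounded computational power. Every node must learn a decision or an estimate. For a coloring or a cover, each node learns its own part.

A streaming algorithm makes $R$ passes over an adversarially ordered list of edges and stores $M$ bits.

### 2.2 Graph Parameters

We write $\chi$ for the chromatic number and $\alpha$ for the independence number. A minimum vertex cover has size $n-\alpha$. An estimate of a minimum has *additive error* $d$ if it lies in $[\mathrm{OPT},\mathrm{OPT}+d]$, and symmetrically for a maximum.

For a node set $X$, let $\partial X$ be the set of edges leaving it and $\mathrm{vol}(X)$ the sum of its degrees. A graph has *expansion* $h$ if $|\partial X|\ge h|X|$ for every $X$ containing at most half of its nodes. Logarithms are binary.

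### 2.3 Lower Bound Graphs

We use the framework of [1] with promise problems. A *family of lower bound graphs* $G_{x,y}$ has a fixed node partition $V_A\cup V_B$ and a fixed cut $C$ between the two sides. Alice's input $x$ affects only edges inside $V_A$, and Bob's input $y$ affects only edges inside $V_B$.

The players can simulate a round by exchanging $O(|C|\log n)$ bits. Thus, if the output on $G_{x,y}$ solves a problem of randomized communication complexity $K$, the algorithm needs
$$\Omega\big(K/(|C|\log n)\big)\text{ rounds.}\tag{1}$$

## 3 The Hidden-System Problem

Let $\mathbb F$ be the field with $2^w$ elements, let $0<\beta\le1$, and put $\lambda=\lceil6/\beta\rceil$. There are $T$ *queries*. Each query $q$ has $N$ publicly known linear forms $L_{q,e}$ over $\mathbb F$, and every set of at most $\beta N$ of them is linearly independent.

For every $q$ and $e$, Alice receives $x_{q,e}\in\mathbb F^\lambda$ and Bob receives $y_{q,e}\in\mathbb F^\lambda$. The *system of $q$* is
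$$L_{q,e}(z)=\langle x_{q,e},y_{q,e}\rangle\qquad(e=1,\dots,N).$$
The input is *solvable* if the system of some query has a solution.

**Lemma 1.** *Suppose $Nw\ge10$. Let $\mathcal N$ be a set of unsolvable inputs that contains at least 99% of all inputs. Distinguishing solvable inputs from inputs in $\mathcal N$ requires $\Omega(TNw)$ bits of randomized communication.*

*Proof.* Put $S=Nw$. Let $\mu$ be the uniform distribution on inputs. All expectations below are over uniform arguments.

*One query.* Let $\psi(a)=(-1)^{\mathrm{Tr}(a)}$ and $K_q=\{u\in\mathbb F^N:\sum_eu_eL_{q,e}=0\}$. The function
$$\varphi_q(x_q,y_q)=\sum_{u\in K_q}\prod_e\psi\big(u_e\langle x_{q,e},y_{q,e}\rangle\big)$$
equals $|K_q|$ if the system of $q$ has a solution, and equals 0 otherwise.

For $u_e\ne0$, the $e$-th factor is a Hadamard matrix of order $|\mathbb F|^\lambda$. With respect to the uniform measure, its operator norm is $|\mathbb F|^{-\lambda/2}$. For $u_e=0$ the norm is 1. Every nonzero $u\in K_q$ has more than $\beta N$ nonzero entries, so its term has norm at most $2^{-3S}$. There are at most $2^S$ terms. Hence all real functions $f,g$ satisfy
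$$\big|\mathbb E[f(x_q)g(y_q)\varphi_q]-\mathbb Ef\,\mathbb Eg\big|\le2^{-2S}\|f\|_2\|g\|_2.\tag{2}$$

Let $\nu_q$ have density $\varphi_q/\mathbb E\varphi_q$ with respect to $\mu$, and let $\nu$ be the average of the $\nu_q$. Then $\nu$ is supported on solvable inputs.

*Large rectangles.* We claim that $\nu(X\times Y)\ge\mu(X\times Y)/4$ whenever $\mu(X\times Y)\ge2^{-ST/20}$. Let $f_q$ be the density of $x_q$ for uniform $x\in X$, and define $g_q$ likewise for $Y$. By subadditivity of entropy,
$$\sum_q\big(\mathbb E[f_q\log f_q]+\mathbb E[g_q\log g_q]\big)\le ST/20.$$
Each expectation is nonnegative. So for at least half of the queries, both are at most $S/10$.

Fix such a query. Obtain $f',g'$ from $f_q,g_q$ by replacing values above $2^S$ with 0. Since $t\log t\ge-1$, each function loses mass at most $(S/10+1)/S\le1/5$. Also $\|f'\|_2,\|g'\|_2\le2^{S/2}$. By (2),
$$\frac{\nu_q(X\times Y)}{\mu(X\times Y)}=\frac{\mathbb E[f_qg_q\varphi_q]}{\mathbb E\varphi_q}\ge\frac{16/25-2^{-S}}{1+2^{-2S}}\ge\frac12 .$$
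Averaging over $q$ proves the claim.

*Protocols.* Reduce the error to $0.01$ by a constant number of repetitions. Then fix the coins so that $\nu(\text{reject})+\mu(\text{accept})\le0.03$. If this protocol sends $B$ bits, its rejected inputs form at most $2^B$ disjoint rectangles. The claim gives
$$0.03\ge\nu(\text{reject})\ge\tfrac14\big(0.97-2^{B-ST/20}\big),$$
so $B\ge ST/20-1$. ∎

Suitable sparse forms come from a standard calculation.

**Lemma 2.** *Draw at most $D\kappa$ triples $(i,j,k)$ independently and uniformly from $[\kappa]^3$. With probability at least $2/3$, every set of at most $\kappa/(64D)^2$ of the forms $z_i+z_j+z_k$ is linearly independent over $\mathbb F_2$, and hence over $\mathbb F$.*

*Proof.* If $u$ given forms sum to zero, their $3u$ indices can be grouped into equal pairs. This has probability at most $(3u/\kappa)^{3u/2}$. There are at most $(3D\kappa/u)^u$ sets of $u$ forms. The product of these bounds is at most $(16D\sqrt{u/\kappa})^u\le4^{-u}$. Sum over $u\ge1$. ∎

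## 4 A Lower Bound for Graph Coloring

This section proves Theorem 1. Each equation is checked by small gadgets that use three colors each. We arrange that an extra color can disturb only gadgets that share one original color, so many checks survive $d$ extra colors.

### 4.1 Tests and Circuit Gadgets

A *test* is a tuple $(j_1,\dots,j_6)\in\mathbb Z_p^6$. Its entries are called *indices*.

**Lemma 3.** *For every $\gamma>0$ there are positive constants $\ell,D,p_0,\beta$ such that, for every $p\ge p_0$ divisible by $\ell$, some family of $N\le Dp$ tests has the following properties.*

1. *The six indices of each test are distinct modulo $\ell$.*
2. *Two tests share at most one index. Three tests that pairwise share an index have a common index.*
3. *If $X_1,\dots,X_6\subseteq\mathbb Z_p$ each have size at least $\gamma p$, then $X_1\times\dots\times X_6$ contains at least $3p$ tests.*
4. *Every set of at most $\beta N$ of the forms $z_{j_4}+z_{j_5}+z_{j_6}$ is linearly independent.*

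*Proof.* Put $D=\lceil100/\gamma^6\rceil$ and $\ell=15D$, and draw $Dp$ independent uniform tests. By the Chernoff bound, a fixed product as in item 3 contains fewer than $50p$ tests with probability at most $\exp(-12p)$. There are at most $2^{6p}$ products.

In expectation, at most $15Dp/\ell=p$ tests violate item 1. The expected number of pairs sharing two indices is $O(D^2)$. The expected number of triples meeting pairwise in three different indices is $O(D^3)$. Delete every test involved in any of these events. For large $p$, Markov's inequality shows that at most $20p$ tests are deleted with probability at least $0.9$.

By Lemma 2, item 4 holds with probability at least $2/3$. So all four items hold together with positive probability. ∎

**Lemma 4.** *Let $\Phi$ be a Boolean circuit of size $s$, and let $J$ be a set of three colors. There is a graph with $O(s)$ nodes and color lists contained in $J$, with a* port *node $[g=t]_j$ for each wire $g$, bit $t$ and color $j\in J$, such that:*

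1. *Every proper list coloring determines an input accepted by $\Phi$. If $g=t$ on that input, then $[g=t]_j$ has color $j$.*
2. *Every accepted input arises from a proper list coloring in which $[g=t]_j$ has color $j$ only if $g=t$.*

*Proof.* Apply the standard reduction from satisfiability to 3-coloring [16] to the clauses describing $\Phi$, and replace its base triangle by lists. Each wire is represented by two adjacent nodes with a common two-color list. Their colors encode the wire's value.

Choose $j'\ne j$ from that list. One of the two nodes has color $j'$ exactly when $g=t$. Attach the port to it as a new leaf with list $\{j,j'\}$. ∎

When a wire computes a condition, we write $[\text{condition}]_j$ for its port with $t=1$.

### 4.2 The Lower Bound Graphs

Assume $\varepsilon\le1/4$, and apply Lemma 3 with $\gamma=\varepsilon/3$. Let $p$ be the largest multiple of $\ell$ not exceeding $\min\{c,\max\{c_0,4d\}\}$. For a sufficiently large $c_0$,
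$$p\ge\max\{p_0,2\ell\},\qquad p=O(d),\qquad p-2d\ge3\gamma p.\tag{3}$$
Identify $\mathbb Z_p$ with $\{0,\dots,p-1\}$. For a small constant $\theta>0$, put
$$w=\lceil\log n\rceil,\qquad r=\lfloor\theta n/(p\log n)\rfloor,\qquad r'=\lfloor\theta n/p\rfloor.$$

A query is a triple $q=(i,k,\sigma)$, where $i\in[r]$, $k\in[r']$, and $\sigma\in\mathbb Z_p$ is a nonzero multiple of $\ell$. Its components are denoted $i(q),k(q),\sigma(q)$. Its system has one equation for each test $e=(j_1,\dots,j_6)$:
$$z_{j_4}+z_{j_5}+z_{j_6}=\langle x_{q,e},y_{q,e}\rangle.$$
Since $N\ge3p$ and $T=rr'(p/\ell-1)$, we have $TNw=\Omega(n^2)$.

Let $\mathcal N$ consist of the inputs for which no assignment satisfies $3p$ equations of any one query. On a uniform input the right-hand sides are independent, and each takes any given value with probability at most $2/|\mathbb F|$. The fraction of inputs outside $\mathcal N$ is therefore at most
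$$T\,|\mathbb F|^p\,2^N(2/|\mathbb F|)^{3p}\le n^2\big(2^{D+3}/n^2\big)^p=o(1).$$
By Lemma 1, the players need $\Omega(n^2)$ bits.

**The fixed part of the graph.** There are four kinds of nodes.

*Palettes.* Alice has a clique $a_0,\dots,a_{c-1}$, and Bob has a clique $b_0,\dots,b_{c-1}$. The *support* of $a_j$ and of $b_j$ is $\{j\}$. To give any other node a *list*, join it to every palette node on its side whose index is outside the list.

*Rings.* Each player has $r'$ cliques of size $p$, called rings. Ring $k$ has nodes $v_{k,u}$ for $u\in\mathbb Z_p$. The list of $v_{k,u}$ is $\{j\in\mathbb Z_p:j\equiv u\pmod\ell\}$.

*Gadgets.* For each test $(j_1,\dots,j_6)$, each player has one gadget from Lemma 4.

- Alice's gadget uses colors $\{j_1,j_2,j_3\}$. Its inputs are a query $q$, written in binary, and a vector $\xi\in\mathbb F^\lambda$. It accepts if $q$ is a valid query. Its *reading index* is $j_1$, and its *claimed value* is $\xi$.
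- Bob's gadget uses colors $\{j_4,j_5,j_6\}$. Its inputs are $q$, vectors $\xi,\eta\in\mathbb F^\lambda$, and elements $z_{j_4},z_{j_5},z_{j_6}\in\mathbb F$. It accepts if $q$ is valid and $z_{j_4}+z_{j_5}+z_{j_6}=\langle\xi,\eta\rangle$. Its reading index is $j_6$, and its claimed value is $\eta$.

Every gadget has its own copy of its inputs, and its circuit also computes the conditions used below. The support of a gadget, and of each of its nodes, is its set of three colors.

*Relays.* For each test, each bit $g$ of $(q,\xi)$ and each $t\in\{0,1\}$, Alice has a relay node with list and support $\{j_3,j_4\}$. It is adjacent to $[g=t]_{j_3}$ in her gadget for that test, and to $[g=1-t]_{j_4}$ in Bob's.

Three further groups of edges are fixed.

*Consistency edges.* Suppose two gadgets on the same side have an index $j$ in both supports. For every bit $g$ of the query, join $[g=0]_j$ in each gadget to $[g=1]_j$ in the other. On Bob's side, do the same for the bits of $z_j$.

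*Steering edges.* Join each gadget, with reading index $j$, to the rings on its side as follows.

- For every $k$, join $[k(q)=k]_j$ to $v_{k,j}$.
- For every $h,t$, join $[\text{bit }h\text{ of }(j+\sigma(q))\bmod p\text{ is }t]_j$ to all $v_{k,u}$ such that $u\equiv j\pmod\ell$, $u\ne j$, and bit $h$ of $u$ is not $t$. These edges form a bit-gadget in the sense of [1].

*Window edges.* Define three node sets, called windows.

- $W_A$ consists of Alice's palette and gadgets.
- $W_B$ consists of Bob's palette and gadgets.
- $W_M$ consists of Alice's palette, the relays, and $b_0,\dots,b_{p-1}$.

Within each window, join every two nodes whose supports are disjoint.

**The edges that depend on $x$ and $y$.** Consider Alice's gadget for a test $e$, with reading index $j$. For every query $(i,k,\sigma)$ and every $h,t$, join
$$[\,i(q)=i\text{ and bit }h\text{ of the claimed value is }t\,]_j$$
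to her node $v_{k,j+\sigma}$ if bit $h$ of $x_{(i,k,\sigma),e}$ is not $t$. Bob does the same with $y$. These are the *data edges*, and they complete $G_{x,y}$.

**Lemma 5.** *If $(x,y)$ is solvable, then $\chi(G_{x,y})\le c$.*

*Proof.* Let $z$ solve the system of $q=(i,k,\sigma)$. Give $a_j$ and $b_j$ color $j$. On both sides, give $v_{k,u}$ color $u-\sigma\bmod p$, and give $v_{k',u}$ color $u$ for $k'\ne k$. Color the gadgets of each test $e$ by Lemma 4(2), using $q$, $\xi=x_{q,e}$, $\eta=y_{q,e}$ and $z$.

The two gadgets of a test agree on $(q,\xi)$ and have disjoint supports. Hence one of $j_3,j_4$ is available for each relay. All lists are respected, so the window edges are properly colored. The ends of a consistency edge can share only the color $j$, by Lemma 3(2). At most one of them has that color, because the gadgets agree.

A steering or data edge joins a port with subscript $j$ to a ring node whose color is congruent to $j$ modulo $\ell$. By Lemma 3(1), a conflict is possible only if both have color $j$. In that case the port's condition is true, and the ring node is one of the following.

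- It is $v_{k',j}$ with $k'\ne k$. In this gadget, its only neighbor is the port $[k(q)=k']_j$, whose condition is false.
- It is $v_{k,j+\sigma}$. By construction, it is adjacent to no port of this gadget whose condition is true.

So there is no conflict. ∎

For the converse, fix a proper coloring with $c+d$ colors. The palette of $W_A$ and $W_M$ is Alice's, and that of $W_B$ is Bob's. A color is *foreign* to a window if it does not occur on its palette. On each side, we name the palette colors by their indices.

**Claim 1.** *There are sets $S_A,S_B,S_M\subseteq\mathbb Z_p$, each of size at least $p-d$, such that a node of a window whose support lies in the corresponding set has no foreign color.*

*Proof.* A window has at most $d$ foreign colors. Its nodes of any one color have pairwise intersecting supports. We show that these supports have a common index.

This is clear if one support is a singleton or if all are equal. Otherwise, different supports come from different tests. Two of them meet in a single index $j$. A third support that missed $j$ would meet them in two further distinct indices, contradicting Lemma 3(2).

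For each foreign color that occurs in the window, remove one such common index from $\mathbb Z_p$. ∎

Call Alice's gadgets with support in $S_A$, and Bob's with support in $S_B$, *sound*. A sound gadget is properly list colored, so it holds an accepted input. By the consistency edges, sound gadgets on the same side that share an index $j$ hold the same query. On Bob's side they also agree on $z_j$. This defines an assignment $z$, which we extend arbitrarily to all of $\mathbb Z_p$.

**Claim 2.** *There are a query $q_A$ and a set $S_A^*\subseteq S_A$ of size at least $p-d-2\gamma p$ such that all of Alice's gadgets with support in $S_A^*$ hold $q_A$. The same holds for Bob, with $q_B$ and $S_B^*$.*

*Proof.* Label each index in the support of a sound gadget of Alice by that gadget's query. Fewer than $\gamma p$ indices of $S_A$ are unlabeled, since otherwise Lemma 3(3) gives a sound gadget supported on them. In particular, at least $3\gamma p$ indices are labeled.

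The labeled indices cannot be split into two sets, each of size at least $\gamma p$, with no label in common. Indeed, Lemma 3(3) would give a sound gadget meeting both. If all label classes were smaller than $\gamma p$, adding classes one at a time would produce such a split. So some class has size at least $\gamma p$, and the other classes together contain fewer than $\gamma p$ indices. Let $S_A^*$ be this class. Bob's side is symmetric. ∎

**Claim 3.** *Suppose a sound gadget for test $e$ holds $q$, and its reading index occurs as a color in ring $k(q)$ on its side. Then its claimed value is $x_{q,e}$ if it is Alice's, and $y_{q,e}$ if it is Bob's.*

*Proof.* Let $j$ be the reading index, and let $v_{k(q),u}$ have color $j$. Its list forces $u\equiv j\pmod\ell$. The first kind of steering edge forces $u\ne j$, and the second then forces $u=j+\sigma(q)$. A wrong bit in the claimed value would give a data edge with both ends colored $j$. ∎

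**Lemma 6.** *If $(x,y)\in\mathcal N$, then $\chi(G_{x,y})>c+d$.*

*Proof.* Suppose there is a coloring with $c+d$ colors, and use the notation above. Let $I_A\subseteq\mathbb Z_p$ be the set of palette colors in Alice's ring $k(q_A)$. Define $I_B$ from Bob's ring $k(q_B)$. A ring is a $p$-clique whose lists lie in $\mathbb Z_p$, so both sets have size at least $p-d$.

By (3), each factor of
$$(S_A^*\cap I_A)\times S_A^*\times(S_A^*\cap S_M)\times(S_B^*\cap S_M)\times S_B^*\times(S_B^*\cap I_B)$$
has size at least $p-2d-2\gamma p\ge\gamma p$. So the product contains at least $3p$ tests.

Let $e$ be one of them. Its two gadgets are sound and hold $q_A$ and $q_B$. By Claim 1 for $W_M$, each relay of $e$ has the color of $a_{j_3}$ or of $a_{j_4}$, and $b_{j_4}$ has the color of $a_{j_4}$. If the gadgets disagreed on a bit of $(q,\xi)$, some relay would have neighbors of both colors. Hence $q_A=q_B=:q$, and the gadgets hold the same $\xi$.

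Claim 3 gives $\xi=x_{q,e}$ and $\eta=y_{q,e}$. Bob's circuit accepts, so $z$ satisfies equation $e$ of $q$. Thus $z$ satisfies $3p$ equations of one query, a contradiction. ∎

**Proof of Theorem 1.** Each circuit has size $O(r\log n+r'+\log^2n)$, using linear-size decoders and schoolbook field arithmetic. The number of nodes is therefore $2c+O(\theta n+p\log^2n)$, with a hidden constant independent of $\theta$. This is at most $n$ for small $\theta$. Attach leaves to $a_0$ to reach exactly $n$ nodes. Every node has a neighbor in a palette, and the palettes are adjacent cliques, so the diameter is constant.

There are $O(p\log n)$ relays. A cut edge either joins a relay to one of Bob's ports, or joins one of $b_0,\dots,b_{p-1}$ to Alice's palette or to a relay. Thus
$$|C|=O(cp+p^2\log n)=O(cd+d^2\log n).$$
Lemmas 1, 5 and 6, together with (1), give the bound for the decision problem.

A coloring algorithm also solves the decision problem. Run it for its time bound, and check in $O(1)$ further rounds whether the output is a proper $(c+d)$-coloring. ∎

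## 5 A Nearly Matching Algorithm for Graph Coloring

The algorithm divides the network into parts that can be collected quickly and colors each part separately. The following observation combines these colorings.

**Lemma 7.** *Suppose the nodes are partitioned into $c$-colorable parts, with $f$ edges between different parts. Then $\chi\le c+\lfloor f/c\rfloor$.*

*Proof.* Shift the colors of each part by an independent uniform element of $\mathbb Z_c$. The expected number of monochromatic edges is $f/c$. Give one end of each such edge a new color of its own. ∎

In particular, if the cut has at most $cd$ edges, Alice and Bob can distinguish $\chi\le c$ from $\chi>c+d$ by checking their own sides.

### 5.1 Partitioning the Network

We use a theorem of Koutis and Xu [19]. In $\mathrm{poly}(\log n/\zeta)$ rounds, one can compute with high probability a weighted subgraph with $n\cdot\mathrm{poly}(\log n/\zeta)$ edges that preserves every cut within a factor $1\pm\zeta$. The decreasing thresholds in the next proof follow [20, 24, 15].

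**Lemma 8.** *For $0<h\le1$, in $\tilde O(n)$ rounds and with high probability, all nodes can learn a partition in which every part induces a graph of expansion $h/2$, and at most $2hn\log n$ edges join different parts.*

*Proof.* Put $L=\lceil\log n\rceil+1$ and $h_i=2^{-i/L}h$. Given disjoint node sets, sparsify the graph of edges inside the sets and broadcast the result to the whole network. This takes $\tilde O(n)$ rounds. For every subset $X$ of one of the sets $U$, all nodes then know an estimate satisfying
$$|\partial_UX|\le\mathrm{est}(X)\le2^{1/L}|\partial_UX|,$$
where $\partial_U$ is the boundary in $G[U]$.

We process a set $U$ of initial size $u\ge2$ in steps $i=0,\dots,L-1$, with fresh estimates in each step. Step $i$ removes from $U$ one set $X$, if there is any, with
$$\mathrm{est}(X)\le h_i|X|,\qquad|U\setminus X|\ge u/3,\qquad|X|>u/2^{i+1}.$$

Call $X$ *$i$-sparse* if $|\partial_UX|\le h_i|X|$ and $|U\setminus X|\ge u/3$. We claim that after $i$ steps, every $i$-sparse set has size at most $u/2^i$. This is trivial for $i=0$.

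Suppose that after step $i$ there is an $(i+1)$-sparse set $X'$ larger than $u/2^{i+1}$. If the step removed nothing, then $X'$ would have qualified for removal. If it removed $X$, then $X\cup X'$ was $i$-sparse before the step and larger than $u/2^i$. Both cases are impossible, which proves the claim.

After $L$ steps no nonempty $L$-sparse set remains. If now $|U|\ge2u/3$, then $G[U]$ has expansion $h/2$, and $U$ becomes a part. Every other set produced has size at most $2u/3$. Singletons become parts, and the remaining sets are processed recursively in parallel.

Starting from $U=V$, there are at most $2\log n$ levels of recursion. Each level cuts at most $hn$ edges and takes $\tilde O(n)$ rounds. ∎

### 5.2 Collecting a Part

The gathering procedure of [7] requires all nodes of a part to know a spanning subgraph with good expansion. Our sparsifiers are weighted and need not provide one. We avoid computing routes by adapting the random coding argument of Ahlswede, Cai, Li and Yeung [2]. Here the message to be decoded is the topology itself.

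**Lemma 9.** *Let $H$ be a connected network on at most $n$ nodes, let $z$ be one of its nodes, and let $P\le\mathrm{poly}(n)$ be a known integer. Suppose $\mathrm{vol}(Y)\le P|\partial Y|$ for every $Y\not\ni z$. Then $z$ can learn $H$ in $O(P+n)$ rounds, with failure probability at most $n^{-3}$.*

*Proof.* In $O(n)$ rounds, each node learns its neighbors and $z$ learns all identifiers and degrees. Put $R=P+2n$ and $B=\lceil\log(2R+4)\rceil$. Assume for now that the nodes share a uniformly random function $f$ with $B$-bit values.

A node's *view* consists of its neighbor set and all messages it has received. In each round $t\le R$, every node $v$ sends each neighbor $u$ the value $f(t,v,u,\text{view of }v)$. Finally, $z$ simulates this process on all graphs with the known identifiers and degrees. It outputs one that reproduces its own view.

Consider a candidate $H'\ne H$. Let $Y_t$ be the set of nodes whose views after $t$ rounds differ between $H$ and $H'$. If $H'$ reproduces the view of $z$, then
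$$\emptyset\ne Y_0\subseteq Y_1\subseteq\dots\subseteq Y_R\not\ni z.$$

Fix such a chain. At least $P+n$ rounds $t$ have $Y_{t-1}=Y_t$. In such a round, every edge of $H$ leaving $Y_t$ also belongs to $H'$, because its outer end is not in $Y_0$. The edge carries the same outgoing message in both executions, although the sender's views differ. Given all earlier rounds, these collisions are independent, and each has probability $2^{-B}$.

We have $|\partial Y_t|\ge\max\{1,\mathrm{vol}(Y_0)/P\}$. So the chain requires at least $\mathrm{vol}(Y_0)+n$ collisions. There are at most $(R+2)^n$ chains, and at most $n^{\mathrm{vol}(Y_0)}$ candidates with a given $Y_0$. Since $2^B\ge n$, the failure probability is at most $(R+2)^n2^{-Bn}\le2^{-n}$.

We remove the shared function by Newman's argument [21]. There are $2^{O(n^2)}$ instances $(H,z)$. By the Chernoff and union bounds, there is a list of $\mathrm{poly}(n)$ functions of which at most an $n^{-3}$ fraction fail on any one instance. All nodes find the same list by exhaustive search, and $z$ broadcasts a random position in it. ∎

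**Proof of Theorem 2.** Apply Lemma 8 with $h=\min\{1,cd/(4n\log n)\}$. At most $cd/2$ edges join different parts.

In each part $U$, choose a node $z$ of maximum degree $\Delta$ in $G[U]$. We verify the hypothesis of Lemma 9 by the calculation in [7]. For $Y\subseteq U\setminus\{z\}$ we have $\Delta\le|\partial_UY|+|U\setminus Y|$. Hence, in $G[U]$,
$$\mathrm{vol}(Y)\le|Y|\,|\partial_UY|+|Y|\,|U\setminus Y|\le(3n/h)\,|\partial_UY|.$$
All parts are therefore collected in parallel in $O(n/h)$ rounds.

If some part is not $c$-colorable, report $\chi>c$. Otherwise, distribute a $c$-coloring of each part and apply the random shifts of Lemma 7. With probability at least $1/2$, at most $d$ edges are monochromatic. A trial, including counting the conflicts and assigning new colors, takes $O(n)$ rounds. One of $O(\log n)$ trials succeeds with high probability. ∎

**Proof of Corollary 3.** For the lower bound, apply Theorem 1 with $\varepsilon=1/4$ and $c=\max\{c_0,4d\}$.

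For the upper bound, partition and collect as above with $h=d^2/(8n\log n)$. At most $d^2/4$ edges join different parts. Let $\chi^*$ be the largest chromatic number of a part. Lemma 7 with $c=\max\{\chi^*,\lceil d/2\rceil\}$ gives $\chi^*\le\chi\le\chi^*+d$. Output $\chi^*+d$. ∎

## 6 A Lower Bound for Vertex Cover

This section proves Theorem 4. A single independent set must now read a whole system, so we store each system on an induced matching.

We use the following consequence of Alon, Moitra and Sudakov [3, Theorem 2.6], obtained by passing to a maximum cut of their graph. For fixed $\eta>0$ and all large $m$, there is a bipartite graph with at most $m$ nodes per side whose $\Omega_\eta(m^2)$ edges are partitioned into at most $m^{1+\eta}$ induced matchings.

**Lemma 10.** *For fixed $\eta>0$, large $m$ and $1\le s\le m^{1-2\eta}$, there is a bipartite graph $H_0$ with the following structure. Each side has at most $2m$ nodes and is divided into $16s$ parts. There are sets $S_1,\dots,S_{T_0}$, with $\Omega(m^2/s)\le T_0\le m^2$, each containing exactly one node of every part. Each $S_t$ induces a matching of $s$ edges, and these matchings partition the edges of $H_0$.*

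*Proof.* Cut the induced matchings of [3] into pieces of $2s$ edges, discarding $o(m^2)$ leftover edges. Assign every node to a random part on its side.

An edge of a piece is *bad* if one of its ends shares a part with another node of the piece. This has probability at most $1/4$. By Markov's inequality, there is an assignment under which at least half of the pieces have at most $s$ bad edges. Keep $s$ good edges from each of these pieces and delete all other edges.

Finally, add an isolated node to every part. Use these nodes to complete the node set of each matching to a set $S_t$. ∎

For a small constant $\theta>0$, put
$$k=\lceil3/\delta\rceil,\qquad m=\lfloor\theta n^{1/k}\rfloor,\qquad s=\big\lceil(50(d+\log n))^{1/k}\big\rceil.$$
Since $s=O(m^{1-\delta})$, Lemma 10 applies with $\eta=\delta/3$.

Let $H$ be the $k$-th tensor power of $H_0$. Its nodes are $k$-tuples from one side of $H_0$, and two tuples are adjacent if they are adjacent in every coordinate. Taking products of parts divides each side of $H$ into $\Lambda=(16s)^k$ parts.

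A query is a tuple $q=(t_1,\dots,t_k)\in[T_0]^k$. Let $S_q$ consist of the nodes whose $h$-th coordinate lies in $S_{t_h}$ for every $h$. This set contains one node of each part and induces a matching $M_q$ of $N=s^k$ edges. The matchings $M_q$ partition the edges of $H$. With $T=T_0^k$, we have
$$TN=\Omega(n^2),\qquad 50(d+\log n)\le N\le\Lambda=O(d+\log n).$$

Work over $\mathbb F_2$. By Lemma 2, there are forms $L_1,\dots,L_\Lambda$ in $\lfloor N/20\rfloor$ variables, each using at most three variables, such that every set of at most $\beta N$ of them is independent. Here $\beta>0$ depends only on $k$. The system of $q$ has the equation $L_j(z)=\langle x_e,y_e\rangle$ for each $e\in M_q$, where $j$ is the part containing the left end of $e$.

Let $\mathcal N$ consist of the inputs for which no assignment satisfies more than $3N/4$ equations of any one query. On a uniform input, a fixed assignment satisfies the equations independently, each with probability at most $9/16$. By Hoeffding's inequality, the fraction of inputs outside $\mathcal N$ is at most $n^2\,2^{N/20}\,2^{-N/10}=o(1)$. By Lemma 1, the players again need $\Omega(n^2)$ bits.

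Fix also a code $E:[T_0]\to\{0,1\}^\Lambda$ of distance at least $\Lambda/4$, which exists by the Gilbert–Varshamov bound.

**The fixed part of the graph.** As in the reduction of Feige et al. [14], the nodes are partitioned into cliques and carry partial assignments to variables. Any two nodes with contradictory assignments are adjacent. Each player $P\in\{A,B\}$ has the following cliques.

1. *Selectors.* For each $h\in[k]$ there are $\Lambda$ identical cliques, with one node for each $t\in[T_0]$. This node assigns $t_h^P=t$, and $g_{h,i}^P=E(t)_i$ for all $i\in[\Lambda]$.
2. *Code bits.* For each $h,i$ there is a clique of two nodes. They assign $g_{h,i}^P=g_{h,i}=0$ and $g_{h,i}^P=g_{h,i}=1$, respectively.
3. *Right cliques.* Each right part of $H$ gives a clique with one node for each of its members $v$.
4. *Left cliques.* Left part $j$ gives a clique with a node $(u,a)$ for each of its members $u$ and each $a\in\mathbb F_2^\lambda$. This node assigns $a_j^P=a$.
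5. *Checks.* For each $j\in[\Lambda]$, Alice has a clique with a node assigning $a_j^A=a_j=a$ for each $a\in\mathbb F_2^\lambda$. Bob has a clique with a node for each assignment to $a_j$, $a_j^B$ and the variables of $L_j$ that satisfies $L_j(z)=\langle a_j,a_j^B\rangle$.

Join each selector node for $(h,t)$ to all left and right nodes on its side whose underlying tuple has its $h$-th coordinate outside $S_t$.

There are $O(m^k+\Lambda m^2)$ nodes so far, and $\Lambda m^2=o(n)$. For small $\theta$, we can add singleton cliques to reach exactly $n-2$ nodes. Let $Q$ be the total number of cliques. Finally, add two adjacent *hubs*, one for each player, each joined to all nodes on its side.

**The edges that depend on $x$ and $y$.** For every edge $e=uv$ of $H$, Alice joins her nodes $(u,a)$ and $v$ whenever $a\ne x_e$. Bob does the same with $y_e$.

**Lemma 11.** *If $(x,y)$ is solvable, then $\alpha\ge Q$. If $(x,y)\in\mathcal N$, then $\alpha\le Q-N/4+1$.*

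*Proof.* Let $z$ solve the system of $q$. Both players choose the selector nodes and code bits of $q$, and the right nodes in $S_q$.

Let $u\in S_q$ lie in left part $j$. If an edge $e\in M_q$ covers $u$, Alice chooses $(u,x_e)$ and Bob chooses $(u,y_e)$. Otherwise, they choose $(u,a)$ and $(u,a')$ with $\langle a,a'\rangle=L_j(z)$. In both cases there are check nodes consistent with these values and with $z$. Since $S_q$ induces only $M_q$, the chosen nodes form an independent set that meets every clique.

Conversely, suppose an independent set avoids the hubs and misses fewer than $N/4$ cliques. It contains a selector node for every $P$ and $h$, which determines $t_h^P$. If $t_h^A\ne t_h^B$, the set misses a code-bit clique for each position where the two codewords differ. There are at least $\Lambda/4\ge N/4$ such positions. So both players select the same query $q$, and all chosen left and right nodes come from $S_q$.

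Extend the set's partial assignment to all variables. Each edge $e\in M_q$ has six associated cliques: a left clique, a right clique and a check for each player. Different edges have disjoint sets of associated cliques. If the independent set meets all six, then $a_j=x_e$ and $a_j^B=y_e$, so $z$ satisfies the equation of $e$. Hence $z$ satisfies more than $3N/4$ equations, and $(x,y)\notin\mathcal N$.

An independent set contains at most one hub, which completes the proof. ∎

**Proof of Theorem 4.** The hubs give diameter at most 3. The only variables that occur on both sides are the $g_{h,i}$ and the $a_j$. Each occurs in one clique of constant size on each side. So $|C|=O(\Lambda)=O(d+\log n)$.

Since $N/4-1>d$, an estimate of $\alpha$ or of $n-\alpha$ with additive error $d$ separates the two cases of Lemma 11. The size of a computed solution can be counted in $O(1)$ rounds. The theorem now follows from Lemma 1 and (1). ∎

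## 7 Streaming Lower Bounds

As observed in [1], lower bound graphs also give streaming bounds, in which the size of the cut does not appear.

**Proof of Theorem 5.** Order the stream so that Alice's edges and the cut edges precede Bob's edges. The players simulate each pass by exchanging the memory contents, using $O(RM)$ bits in total. By Lemmas 5 and 6, or by Lemma 11, the output solves a hidden-system problem with $TNw=\Omega(n^2)$. Lemma 1 gives $RM=\Omega(n^2)$. ∎

## 8 Discussion

In the ranges where our bounds are tight, both problems follow the same rule. Up to polylogarithmic factors, the round complexity is $n^2$ divided by the size of the smallest cut that can support the gap.

Two ranges for coloring are not settled here. First, Theorem 1 requires $d$ to be somewhat smaller than $c/2$, because Lemma 6 intersects two sets that may each miss $d$ colors. Two-party reductions with a fixed cut cannot reach $d=c$, since the players can then use separate palettes. Does the bound $\tilde\Omega(n^2/(cd))$ hold between these values when $c$ is polynomial in $n$?

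Second, for $cd>n$ our lower bound is sublinear, while our algorithm takes $\tilde O(n)$ rounds. Can networks of small diameter achieve sublinear time in this range?
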